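# Necessary and Sufficient Conditions for Matrix-Scheduling of QSR-Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which QSR properties a matrix-gain-scheduled system inherits from subsystems that are known only through their supply rates. The scheduling matrices are assumed bounded, and each subsystem supply rate is assumed to be met by at least one system. The scheduled system is then QSR-dissipative for every choice of subsystems if and only if a linear matrix inequality (LMI) holds at almost every time, with one constant multiplier per subsystem. No definiteness, activity, or pseudo-commutativity is required. Suppose instead that only the input-output inequality is sought, with a bias equal to a prescribed weighted sum of the initial storages. The same LMI is again necessary and sufficient, now with multipliers that may fall freely and may grow as fast as the stored energy decays. Finally, for negative definite subsystem $Q$ matrices, a negative semidefinite overall $Q$, and a nondegeneracy condition, the constant-multiplier LMI is tight for linear time-invariant subsystems up to a factor $4/\pi$ in their radii. This holds for any time variation of the schedule, and the factor cannot be lowered.

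## I. Introduction

Dissipativity [1], [2] describes a system by the energy that it exchanges with its surroundings. Properties of an interconnection can then be deduced without detailed models of its parts. This suits gain-scheduled control, where several subcontrollers are blended by time-varying weights.

Scalar scheduling signals were shown to preserve input strict passivity in [3], and very strict passivity and finite gain in [4]. Subsystems with quadratic supply rates (QSR) were treated in [5], and scheduling matrices were introduced for very strictly passive subsystems in [6]. The closest work is that of Moalemi and Forbes [7], who prove QSR-dissipativity of the matrix-scheduled system in two settings. In [7, Theorem 1], every $Q_i$ is negative definite. In [7, Theorem 2], every $Q_i$ is negative semidefinite, the $S_i$ coincide, and the output scheduling matrices are active. Both theorems require the scheduling matrices to pseudo-commute with $S_i$. The conditions are only sufficient, and it is left undecided in [7] which of the available gain bounds is less conservative.

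Certifying an interconnection by a weighted sum of storage functions is classical [8]. Converses are known for time-invariant interconnections, through the lossless S-procedure [9] and the converse passivity, small-gain, and integral quadratic constraint theorems [10], [11]. The S-procedure of [9] relies on shift invariance and strict feasibility, and a given schedule may provide neither. Multipliers of bounded logarithmic variation have long been used in sufficient conditions for time-varying gains [12]. For constant data, the complex matrix cube theorem [13] bounds the conservatism of scalar multipliers for full uncertainty blocks by $4/\pi$.

The contributions of this paper are as follows.

1. All QSR properties that a bounded schedule guarantees are characterized by an LMI with constant multipliers (Theorem 1). This removes the structural hypotheses of both theorems of [7] and supplies their converse.
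2. The input-output inequality with a prescribed storage-weighted bias is characterized by the same LMI with rate-limited multipliers (Theorem 2). This shows exactly how the order and speed of scheduling matter.
3. The $4/\pi$ bound is extended to linear time-invariant (LTI) dynamic subsystems under an arbitrary bounded schedule, for $Q_i\prec0$, $Q\preceq0$, and a nondegeneracy condition (Theorem 3).

Section II fixes the notation, and Section III describes the architecture. Section IV proves the three theorems. Section V specializes them and compares them with earlier bounds. Examples follow in Section VI, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, the conjugate transpose is $(\cdot)^*$, and the pseudoinverse is $(\cdot)^+$. The space $\mathcal L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$. "Almost every" is abbreviated a.e. The subsystem index $i$ ranges over $\{1,\dots,N\}$ unless stated otherwise.

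### B. Definitions

A *system* is a model $\dot x=f(x,u)$, $y=h(x,u)$ for which each initial state and each $u\in\mathcal L_{2e}$ give a unique solution on $[0,\infty)$ and an output in $\mathcal L_{2e}$. A triple $(Q,S,R)$, with $Q$ and $R$ symmetric, defines the supply rate
$$w(u,y)=y^TQy+2y^TSu+u^TRu .$$

**Definition 1 (QSR-Dissipativity).** A system is *$(Q,S,R)$-dissipative with rate $\lambda\ge0$* if there is a storage function $V\ge0$ of the state such that
$$e^{\lambda T}V(x(T))-V(x(0))\le\int_0^Te^{\lambda t}w(u,y)\,dt \tag{1}$$
for all $x(0)$, all $u\in\mathcal L_{2e}$, and all $T\ge0$. When no rate is mentioned, $\lambda=0$.

The case $\lambda=0$ is the notion used in [7], and $\lambda>0$ is exponential dissipativity [14]. Passivity corresponds to $(0,\frac12I,0)$, gain $\gamma$ to $(-I,0,\gamma^2I)$, and the conic sector $[a,b]$ to $(-I,\frac{a+b}2I,-abI)$. By the bounded real lemma, an LTI system with a Hurwitz state matrix and $\mathcal H_\infty$ norm below $\gamma$ is $(-I,0,\gamma^2I)$-dissipative.

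## III. Matrix-Gain-Scheduling Architecture

As in [7], systems $\mathcal G_i:u_i\mapsto y_i$ are combined into the scheduled system $\bar{\mathcal G}:u\mapsto y$ by
$$u_i=\Phi_{u,i}(t)u,\qquad y=\sum_i\Phi_{y,i}(t)y_i . \tag{2}$$
The state of $\bar{\mathcal G}$ is $x=(x_1,\dots,x_N)$. Definition 1 is applied to $\bar{\mathcal G}$ with the schedule starting at $t=0$, and with $V$ a function of $x$ alone.

Two assumptions hold throughout. First, the scheduling matrices are bounded and measurable; they need not be square. Second, each prescribed triple $(Q_i,S_i,R_i)$ is that of at least one dissipative system. Its supply rate is denoted by $w_i$, and that of a candidate triple $(Q,S,R)$ for $\bar{\mathcal G}$ by $w_0$.

**Definition 2 (Guaranteed Triple).** The triple $(Q,S,R)$ is *guaranteed* if $\bar{\mathcal G}$ is $(Q,S,R)$-dissipative whenever each $\mathcal G_i$ is $(Q_i,S_i,R_i)$-dissipative. The storage function of $\bar{\mathcal G}$ may have any form and may depend on the subsystems.

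### A. Scheduling Matrix Properties

Stack $y_1,\dots,y_N,u$ into a vector $z$. Using (2), define bounded symmetric matrices by
$$z^TW_0(t)z=w_0(u,y),\qquad z^TW_i(t)z=w_i(u_i,y_i).$$
For multipliers $\tau=(\tau_0,\dots,\tau_N)$, let $W_\tau=\tau_0W_0-\sum_i\tau_iW_i$. With $\tau_0=1$ and $\Psi=[\Phi_{y,1}\ \cdots\ \Phi_{y,N}]$, the condition $W_\tau(t)\succeq0$ a.e. reads
$$\begin{bmatrix}\Psi^TQ\Psi-\operatorname{diag}(\tau_iQ_i)&E\\ E^T&R-\sum_i\tau_i\Phi_{u,i}^TR_i\Phi_{u,i}\end{bmatrix}\succeq0\quad\text{for a.e. }t, \tag{3}$$
where $E$ stacks the blocks
$$E_i=\Phi_{y,i}^TS-\tau_iS_i\Phi_{u,i}. \tag{4}$$
This is an LMI in $(Q,S,R,\tau_1,\dots,\tau_N)$. When $S=S_i$ and $\tau_i=1$, the equation $E_i=0$ is the pseudo-commutativity condition of [7].

Let $\mathcal Z$ be the set of smooth signals $z$ with compact support in $(0,\infty)$. For $z\in\mathcal Z$, write
$$J_i(z)=\int_0^\infty z^TW_iz\,dt,\qquad i=0,\dots,N.$$

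### B. Subsystem Construction

The converse results need dissipative systems that produce a chosen output. The construction below adapts the energy tanks used in telemanipulation [15].

**Lemma 1.** Let $w$ be the supply rate of at least one dissipative system. Fix $\lambda\ge0$, $\eta>0$, and a smooth function $r$ on $\mathbb R$ with values in the output space. There is a system with state $(\theta,\ell)\in\mathbb R^2$ that satisfies (1) with $V=\max(\ell,0)$ and has the following property. If
$$\ell(0)+\int_0^te^{\lambda s}w\big(u(s),r(\theta(0)+s)\big)\,ds\ge\eta e^{\lambda t}\quad\text{for all }t\in[0,T], \tag{5}$$
then, on $[0,T]$, $\theta(t)=\theta(0)+t$, $y=r(\theta)$, and $e^{\lambda t}\ell(t)$ equals the left side of (5).

*Proof.* Lemma 3 in the Appendix gives a Lipschitz map $\kappa$ with $\kappa(0)=0$ and $w(u,\kappa(u))\ge0$. Let $\alpha(\ell)=\min(1,\max(0,\ell/\eta))$ and define
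$$\dot\theta=1,\qquad\dot\ell=-\lambda\ell+w(u,y),\qquad y=\alpha(\ell)r(\theta)+(1-\alpha(\ell))\kappa(u).$$
The right side of the $\ell$ equation is globally Lipschitz in $\ell$. Its Lipschitz constant and its value at $\ell=0$ are bounded by a multiple of $1+|u|^2+|r(\theta)|^2$, which is locally integrable in time. Solutions therefore exist for all time and are unique, and $y\in\mathcal L_{2e}$.

Along a solution, $V$ is absolutely continuous. Where $\ell>0$, one has $\dot V+\lambda V=w$ a.e. At a.e. time with $\ell\le0$, one has $V=\dot V=0$ and $w=w(u,\kappa(u))\ge0$. Integration gives (1).

Under (5), the stated function $\ell$ stays at or above $\eta$, so $\alpha(\ell)=1$ and it solves the equation. Uniqueness completes the proof. ∎

## IV. Main Contribution

Three cases are considered: dissipativity as per Definition 2, the input-output inequality, and LTI subsystems. All three use the following S-procedure. It follows the convexity argument of [9], with fast modulation taking the place of time shifts.

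**Lemma 2.** Let $\mathcal T$ be a convex compact subset of $L^1_{\rm loc}([0,\infty);\mathbb R^{N+1})$, and let $J(z,\tau)=\int_0^\infty z^TW_\tau z\,dt$. Suppose that for each $z\in\mathcal Z$ some $\tau\in\mathcal T$ has $J(z,\tau)\ge0$. Then some $\tau\in\mathcal T$ satisfies $W_\tau(t)\succeq0$ for a.e. $t$.

*Proof.* Fix $z_1,\dots,z_m\in\mathcal Z$ and weights $p_l\ge0$ with sum one. Let
$$z^{(k)}(t)=\sum_{l=1}^m\sqrt{2p_l}\cos(lkt)\,z_l(t).$$
By the Riemann–Lebesgue lemma, $J(z^{(k)},\tau)\to\sum_lp_lJ(z_l,\tau)$ for each fixed $\tau$.

Choose $\tau^{(k)}\in\mathcal T$ with $J(z^{(k)},\tau^{(k)})\ge0$, and pass to a subsequence converging to some $\tau\in\mathcal T$. The $z^{(k)}$ are uniformly bounded and supported in a common compact set, so $J(z^{(k)},\tau^{(k)}-\tau)\to0$. Hence $\sum_lp_lJ(z_l,\tau)\ge0$.

The set $\{(J(z_l,\tau))_{l=1}^m:\tau\in\mathcal T\}$ is compact and convex. If it missed the nonnegative orthant, strict separation would give weights with $\sum_lp_lJ(z_l,\tau)<0$ for every $\tau\in\mathcal T$. This has just been excluded. Thus the closed sets $\{\tau\in\mathcal T:J(z,\tau)\ge0\}$, $z\in\mathcal Z$, have the finite intersection property, and by compactness they share a point $\tau$.

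Taking $z(t)=\varphi(t)\bar z$, with $\varphi$ a scalar test function, gives $\bar z^TW_\tau(t)\bar z\ge0$ a.e. Letting $\bar z$ range over the rational vectors proves the claim. ∎

### A. Case 1: Arbitrary QSR-Dissipative Subsystems

**Theorem 1.** The triple $(Q,S,R)$ is guaranteed if and only if (3) holds with constants $\tau_1,\dots,\tau_N\ge0$. In that case $\sum_i\tau_iV_i(x_i)$ is a storage function of $\bar{\mathcal G}$, where $V_i$ is any storage function of $\mathcal G_i$.

*Proof.* If (3) holds, then $w_0\ge\sum_i\tau_iw_i$ a.e. along every trajectory. Integrating proves sufficiency, as in [8].

Conversely, let the triple be guaranteed. The main step is to find $c\ge0$ such that
$$J_0(z)+c\sum_i\max(-J_i(z),0)\ge0\quad\text{for all }z\in\mathcal Z. \tag{6}$$
Suppose that (6) fails for $c=2^k$, for every $k\ge1$. After scaling, there are $z^k\in\mathcal Z$ with
$$J_0(z^k)=-1,\qquad J_i(z^k)\ge-2^{-k}\quad\text{for all }i.$$
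Choose positive integers $m_k\ge\max_i\int_0^\infty|(z^k)^TW_iz^k|\,dt$. Form a sequence $\zeta^1,\zeta^2,\dots$ whose $k$th block consists of $m_k$ copies of $z^k/\sqrt{m_k}$.

Each block contributes $-1$ to $\sum_\nu J_0(\zeta^\nu)$, so this sum diverges to $-\infty$. Also, for all $i$, $\nu$, and $t$,
$$\sum_{\nu'<\nu}J_i(\zeta^{\nu'})+\int_0^t(\zeta^\nu)^TW_i\zeta^\nu\,ds\ge-2. \tag{7}$$
Indeed, the completed copies from block $k$ contribute at least $-2^{-k}$, and the integral is at least $-1$ by the choice of $m_k$.

Choose $T_\nu\ge1$ beyond the support of $\zeta^\nu$, and let $\theta_\nu=\sum_{\nu'<\nu}T_{\nu'}$. For $0\le t\le T_\nu$, define $r_i(\theta_\nu+t)$ to be the $y_i$ component of $\zeta^\nu(t)$. Set $r_i=0$ on the negative axis. Each $r_i$ is smooth. Let $\mathcal G_i$ be the system of Lemma 1 for $w_i$ and $r_i$, with $\lambda=0$ and $\eta=1$. By hypothesis, the resulting $\bar{\mathcal G}$ has a storage function $V\ge0$.

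Let $x^\nu$ be the state in which every $\mathcal G_i$ has
$$\theta=\theta_\nu,\qquad\ell=3+\sum_{\nu'<\nu}J_i(\zeta^{\nu'}).$$
Start $\bar{\mathcal G}$ at time zero from $x^\nu$, and apply the $u$ component of $\zeta^\nu$. By (7), condition (5) holds. Hence the subsystem outputs are the $y_i$ components of $\zeta^\nu$, and the state at time $T_\nu$ is $x^{\nu+1}$. Therefore
$$V(x^{\nu+1})-V(x^\nu)\le J_0(\zeta^\nu).$$
Summing over $\nu$ gives $V(x^\nu)\to-\infty$, a contradiction. This proves (6).

By (6), each $z$ satisfies $J(z,\tau)\ge0$ for some constant $\tau\in\{1\}\times[0,c]^N$: take $\tau_i=c$ if $J_i(z)<0$, and $\tau_i=0$ otherwise. Lemma 2 now yields (3). ∎

No strict feasibility was used. This matters because, for example, the subcontroller supply rates in [7, Section VI] do not depend on one of the inputs.

### B. Case 2: The Input-Output Inequality

Theorem 1 depends only on the values taken by the schedule, and not on their order. Input-output stability theorems do not need a time-independent storage function, and for them the order matters.

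**Theorem 2.** Fix rates $\lambda_i\ge0$ and weights $\beta_i\ge0$. The following are equivalent.

1. Whenever each $\mathcal G_i$ is $(Q_i,S_i,R_i)$-dissipative with rate $\lambda_i$ and storage function $V_i$, every trajectory of $\bar{\mathcal G}$ satisfies
$$\int_0^Tw_0(u,y)\,dt\ge-\sum_i\beta_iV_i(x_i(0))\quad\text{for all }T\ge0. \tag{8}$$
2. The LMI (3) holds with $\tau_i(t)=e^{\lambda_it}\mu_i(t)$, where each $\mu_i:[0,\infty)\to[0,\beta_i]$ is nonincreasing.

*Proof.* Assume 2), and fix $T$. For $0\le s<\mu_i(0)$, the set $\{t\in[0,T]:\mu_i(t)>s\}$ is an interval with endpoints $0$ and $t_i(s)$. Moreover, $t_i(s)=T$ when $s<\mu_i(T)$. Fubini's theorem, (1), and $V_i\ge0$ give
$$\int_0^T\tau_iw_i\,dt=\int_0^{\mu_i(0)}\!\!\int_0^{t_i(s)}e^{\lambda_it}w_i\,dt\,ds\ge\tau_i(T)V_i(x_i(T))-\tau_i(0)V_i(x_i(0)).$$
Since $w_0\ge\sum_i\tau_iw_i$ a.e. and $\tau_i(0)\le\beta_i$, (8) follows.

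Assume 1). Let $\mathcal T$ consist of the multipliers of the form in 2), with $\tau_0=1$. This set is convex. It is compact in $L^1_{\rm loc}$ by Helly's selection theorem and dominated convergence.

Fix $z\in\mathcal Z$, supported in $(0,T)$, and let
$$\delta_i=-\min_{0\le t\le T}\int_0^te^{\lambda_is}z^TW_iz\,ds\ge0,$$
with the minimum attained at $t_i$. For $\varepsilon>0$, let $\mathcal G_i$ be the system of Lemma 1 with rate $\lambda_i$, with $\eta=\varepsilon e^{-\lambda_iT}$, and with $r$ equal to the $y_i$ component of $z$, extended by zero. Start it from $\theta=0$ and $\ell=\delta_i+\varepsilon$.

With the $u$ component of $z$ as input, (5) holds, so the subsystems reproduce $z$. Thus (8) gives $J_0(z)\ge-\sum_i\beta_i(\delta_i+\varepsilon)$ for every $\varepsilon>0$. Choose $\mu_i=\beta_i$ on $[0,t_i)$ and $\mu_i=0$ afterwards. The corresponding $\tau\in\mathcal T$ satisfies
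$$J(z,\tau)=J_0(z)+\sum_i\beta_i\delta_i\ge0.$$
Lemma 2 gives 2). ∎

For continuously differentiable multipliers, the monotonicity condition reads $\dot\tau_i\le\lambda_i\tau_i$.

### C. Case 3: LTI Subsystems with $Q_i\prec0$

The subsystems of Lemma 1 are nonlinear, while subcontrollers are often LTI. The next theorem bounds what can be gained from knowing this.

Let $Q_i\prec0$, and define
$$L_i=(-Q_i)^{1/2},\qquad C_i=-Q_i^{-1}S_i,\qquad M_i=R_i-S_i^TQ_i^{-1}S_i.$$
Lemma 3 implies $M_i\succeq0$. With $\Gamma_i=M_i^{1/2}$,
$$w_i=|\Gamma_iu_i|^2-|d_i|^2,\qquad d_i=L_i(y_i-C_iu_i). \tag{9}$$
Writing $\bar C(t)=\sum_i\Phi_{y,i}C_i\Phi_{u,i}$, the output in (2) becomes
$$y=\bar Cu+\sum_i\Phi_{y,i}L_i^{-1}d_i. \tag{10}$$
Let $\mathcal H_i(\rho)$ be the class of systems $C_i+L_i^{-1}\Delta_i\Gamma_i$, where $\Delta_i$ is real LTI with a Hurwitz state matrix and $\|\Delta_i\|_\infty<\rho$. Members of $\mathcal H_i(1)$ are $(Q_i,S_i,R_i)$-dissipative. The parameter $\rho$ scales the radius of the class about its center $C_i$.

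**Theorem 3.** Suppose that $Q\preceq0$ and that, for each $i$, $Q_i\prec0$ and $\Gamma_i\Phi_{u,i}$ does not vanish a.e. If $\bar{\mathcal G}$ is $(Q,S,R)$-dissipative for all $\mathcal G_i\in\mathcal H_i(4/\pi)$, then (3) holds with constants $\tau_i\ge0$. The statement is false if $4/\pi$ is replaced by any smaller positive number.

*Proof.* Let $\rho=4/\pi$ and $L=(-Q)^{1/2}$. Introduce an auxiliary vector $v$, and let $\xi=(u,v)$. By (10),
$$\begin{aligned}w_0(u,y)+|v-Ly|^2&=|v|^2-2y^T(Lv-Su)+u^TRu\\&=\xi^TA(t)\xi-2\sum_id_i^TB_i(t)\xi.\end{aligned} \tag{11}$$
Here $A$ is bounded and symmetric, and $B_i\xi=L_i^{-1}\Phi_{y,i}^T(Lv-Su)$. Define also $F_i\xi=\Gamma_i\Phi_{u,i}u$. For a subsystem in $\mathcal H_i(\rho)$, $d_i$ is the response of $\Delta_i$ to $F_i\xi$.

*Step 1: Periodic operation.* Fix $T>0$, set $\omega=2\pi/T$, and repeat the schedule on $[0,T)$ periodically. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the mean inner product and the root-mean-square norm over one period.

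The subsystems are time-invariant, and $V$ depends only on the state. The dissipation inequality can therefore be applied to each period and summed. From the zero state, this gives $\int_0^{nT}w_0\,dt\ge-V(0)$ for every $n$. The same lower bound holds for the integral of (11), for any $v\in\mathcal L_{2e}$.

Apply this bound to the real and imaginary parts of a bounded, complex, $T$-periodic signal $\zeta$ in place of $\xi$. Add the results, divide by $nT$, and let $n\to\infty$. The transients decay exponentially, so Parseval's identity gives
$$\langle\zeta,A\zeta\rangle\ge2\sum_i\sum_{k\in\mathbb Z}\operatorname{Re}\,b_{i,k}^*\Delta_i(jk\omega)f_{i,k},$$
where $f_{i,k}$ and $b_{i,k}$ are the Fourier coefficients of $F_i\zeta$ and $B_i\zeta$.

Fix $m$. By Lemma 4, $\Delta_i(jk\omega)$ can be made arbitrarily close to $\rho\,b_{i,k}f_{i,k}^*/(|b_{i,k}||f_{i,k}|)$ simultaneously for $k=1,\dots,m$. This matrix is read as zero if either vector vanishes. Bounding the remaining terms with $\|\Delta_i\|_\infty<\rho$ yields
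$$\langle\zeta,A\zeta\rangle\ge2\rho\sum_i\Big(\sum_{k=1}^m|f_{i,k}||b_{i,k}|-\sum_{k\notin[1,m]}|f_{i,k}||b_{i,k}|\Big). \tag{12}$$

*Step 2: Random modulation.* Let $\xi$ be real, bounded, and measurable on $[0,T)$, and extend it periodically. In (12), take
$$\zeta(t)=\xi(t)\,\frac1{\sqrt m}\sum_{l=1}^mg_le^{jl\omega t},$$
where the $g_l$ are independent circular complex Gaussians with $\mathbb E|g_l|^2=1$. Then $\mathbb E\langle\zeta,A\zeta\rangle=\langle\xi,A\xi\rangle$.

Fix $i$ and omit it from the notation. Let $\hat f_q$ and $\hat b_q$ be the Fourier coefficients of $F\xi$ and $B\xi$. Then $f_k=m^{-1/2}\sum_lg_l\hat f_{k-l}$, and likewise for $b_k$. Hence $\sum_k\mathbb E|f_k|^2=\|F\xi\|^2$ and $\sum_k\mathbb E|b_k|^2=\|B\xi\|^2$. For a positive integer $p$ and $p<k\le m-p$,
$$\mathbb E|f_k|^2\ge\frac1m\sum_{|q|\le p}|\hat f_q|^2,\qquad\mathbb E|b_k|^2\ge\frac1m\sum_{|q|\le p}|\hat b_q|^2.$$
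Letting $m\to\infty$ and then $p\to\infty$ shows that
$$\liminf_{m\to\infty}\sum_{k=1}^m\big(\mathbb E|f_k|^2\,\mathbb E|b_k|^2\big)^{1/2}\ge\|F\xi\|\|B\xi\|,\qquad\sum_{k\notin[1,m]}\mathbb E|f_k|^2\to0.$$

Now take expectations in (12). Apply Lemma 5 to the first inner sum and the Cauchy–Schwarz inequality to the second. Since $\rho\pi/4=1$, the limit $m\to\infty$ gives
$$\langle\xi,A\xi\rangle\ge2\sum_i\|F_i\xi\|\|B_i\xi\|. \tag{13}$$

*Step 3: Multipliers.* Let $z\in\mathcal Z$ satisfy $J_i(z)\ge0$ for $i=1,\dots,N$. Take $T$ beyond its support, define $y$ by (2) and $d_i$ by (9), and set $v=Ly$. Then $\|d_i\|\le\|F_i\xi\|$, so (11) and (13) give $J_0(z)\ge0$.

Consequently, every $z\in\mathcal Z$ has either $J_0(z)\ge0$ or $J_i(z)<0$ for some $i\ge1$. Lemma 2, applied to the simplex of constant $\tau\ge0$ with $\sum_{i=0}^N\tau_i=1$, gives $W_\tau\succeq0$ a.e.

If $\tau_0=0$, evaluating the form at $d_1=\dots=d_N=0$ gives $\sum_i\tau_i|\Gamma_i\Phi_{u,i}u|^2\le0$ for a.e. $t$ and all $u$. This forces every $\tau_i$ to vanish, which is impossible. Dividing by $\tau_0$ yields (3).

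*Step 4: Optimality.* The example is the usual Gaussian one for the little Grothendieck inequality [16]. Fix $0<\rho<4/\pi$ and nonzero $a_1,\dots,a_p\in\mathbb R^n$. Use $N=p^2$ scalar subsystems with triple $(-1,0,1)$, indexed by $i=(k,l)$, and the constant schedule $\Phi_{u,i}=a_k^T/p$, $\Phi_{y,i}=a_l/p$. Put
$$\sigma=\max_{u\in\mathbb C^n,\,|u|=1}\frac1p\sum_k|a_k^Tu|,\qquad\chi=\frac1{p\sqrt n}\sum_k|a_k|.$$
For $\mathcal G_i\in\mathcal H_i(\rho)$, the triangle inequality gives $\|\bar{\mathcal G}\|_\infty<\gamma:=\rho\sigma^2$. So $\bar{\mathcal G}$ is $(-I,0,\gamma^2I)$-dissipative.

If (3) holds for this triple, then all $\tau_i>0$, and
$$\sum_i\tau_i\Phi_{u,i}^T\Phi_{u,i}\preceq\gamma^2I,\qquad\sum_i\tau_i^{-1}\Phi_{y,i}\Phi_{y,i}^T\preceq I.$$
Taking traces and using Cauchy–Schwarz gives $n\gamma\ge\sum_i|\Phi_{u,i}||\Phi_{y,i}|=n\chi^2$. It therefore suffices to find vectors with $\rho\sigma^2<\chi^2$.

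Draw the $a_k$ as independent copies of a standard real Gaussian vector $a$. For a unit vector $u\in\mathbb C^n$, the matrix $\operatorname{Re}(uu^*)\succeq0$ has trace one and rank at most two. Hence $|a^Tu|$ is distributed as $(sh_1^2+(1-s)h_2^2)^{1/2}$ for some $s\in[0,1]$, with $h_1,h_2$ independent standard Gaussians. The mean is concave in $s$ and symmetric about $s=\frac12$, where it equals $\sqrt\pi/2$.

The uniform law of large numbers on the compact unit sphere now gives, almost surely as $p\to\infty$,
$$\limsup\sigma^2\le\pi/4,\qquad\chi\to\mathbb E|a|/\sqrt n.$$
The last quantity tends to one as $n\to\infty$. Thus $\rho\sigma^2<\chi^2$ for suitable $n$, $p$, and vectors $a_k$. ∎

For a constant schedule, the bound is essentially that of [13], whose Gaussian averaging idea is used in Step 2. The extension to time-varying schedules rests on Step 1 and on the wide-band modulation.

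## V. Discussion

The proofs in [7] use $\tau_i=N\sup_t\|\Phi_{y,i}(t)\|_2^2$ in the first setting and $\tau_i=1$ in the second, and then bound matrices by their extreme eigenvalues. Theorem 1 describes every triple that any argument could obtain from the same information.

### A. Subsystems Have $Q_i\preceq0$

**Corollary 1.** Let $Q_i\preceq0$, let $P_i$ be the orthogonal projector onto $\ker Q_i$, and fix $S$. Some triple $(Q,S,R)$ with $Q\preceq0$ is guaranteed if and only if, for each $i$, either $\Phi_{y,i}^TS=0$ a.e. or there is a constant $\tau_i>0$ with
$$P_i\Phi_{y,i}^TS=\tau_iP_iS_i\Phi_{u,i}\quad\text{a.e.}$$

*Proof.* Increasing $Q$ preserves dissipativity, so take $Q=0$. By the Schur complement, (3) holds exactly when the columns of each $E_i$ lie in the range of $\tau_iQ_i$ and
$$R\succeq\sum_i\big(\tau_i\Phi_{u,i}^TR_i\Phi_{u,i}+E_i^T(-\tau_iQ_i)^+E_i\big)\quad\text{a.e.}$$
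The right side is bounded, so a suitable $R$ always exists. The range condition is the first alternative when $\tau_i=0$ and the second when $\tau_i>0$. ∎

Pseudo-commutativity is thus needed only on $\ker Q_i$, and only up to a scalar.

For passive subsystems and a passive target, the diagonal blocks of (3) vanish. Passivity is then guaranteed exactly when $\Phi_{y,i}^T=\tau_i\Phi_{u,i}$ a.e. for constants $\tau_i\ge0$. For the inequality (8), these factors may vary in time precisely as Theorem 2 allows.

### B. Subsystems Have $Q_i\prec0$

Let $Q\prec0$ as well, and define $C=-Q^{-1}S$ and $M=R-S^TQ^{-1}S$. For $\tau_i>0$, (3) is equivalent to
$$\begin{bmatrix}M-\sum_i\tau_i\Phi_{u,i}^TM_i\Phi_{u,i}&(\bar C-C)^T\\ \bar C-C&-Q^{-1}+\sum_i\tau_i^{-1}\Phi_{y,i}Q_i^{-1}\Phi_{y,i}^T\end{bmatrix}\succeq0\quad\text{a.e.} \tag{14}$$
To see this, write
$$w_0=u^TMu+\min_v\big(-v^TQ^{-1}v+2v^T(y-Cu)\big),$$
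substitute (9) and (10) into $z^TW_\tau z$, and minimize over the $d_i$.

The size of (14) does not depend on $N$. For any bounded schedule, any $C$, and any $\tau_i>0$, it holds once $M$ and $-Q^{-1}$ are large enough. No pseudo-commutativity is involved.

### C. Subsystems Are Conic

**Corollary 2.** Let the subsystems have conic sectors $[a_i,b_i]$ with $a_i<b_i$, and let $\Phi_{u,i}=\Phi_{y,i}^T=\Phi_i$. A sector $[a,b]$ with $a<b$ is guaranteed if and only if
$$aI\preceq\sum_ia_i\Phi_i^T\Phi_i\quad\text{and}\quad\sum_ib_i\Phi_i^T\Phi_i\preceq bI\quad\text{a.e.} \tag{15}$$

*Proof.* The static subsystems $y_i=a_iu_i$ give $y=Ku$ with $K=\sum_ia_i\Phi_i^T\Phi_i$. Dissipativity requires $(K-aI)(bI-K)\succeq0$ a.e., so the eigenvalues of $K$ lie in $[a,b]$. Repeating this with $b_i$ proves necessity.

For sufficiency, let $c,c_i$ be the centers and $r,r_i$ the radii of the sectors. Take $\tau_i=r/r_i$, and put
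$$X=\sum_ic_i\Phi_i^T\Phi_i-cI,\qquad Y=rI-\sum_ir_i\Phi_i^T\Phi_i.$$
The matrix in (14) is $\begin{bmatrix}rY&X\\X&Y/r\end{bmatrix}$. It is positive semidefinite exactly when $Y\pm X\succeq0$, which is (15). ∎

### D. Subsystems Have Finite $\mathcal L_2$ Gain

Take gains $\gamma_i>0$ and scalar scheduling $\Phi_{u,i}=\Phi_{y,i}=s_i(t)I$. By Corollary 2, the least guaranteed gain is
$$\gamma=\operatorname*{ess\,sup}_t\sum_i\gamma_is_i^2(t). \tag{16}$$
The bounds of [7, Theorem 1], [7, Theorem 2], and [4], as compared in [7, Section V], are respectively
$$\Big(N\sum_i\gamma_i^2\|s_i\|_\infty^4\Big)^{1/2},\qquad\max_i\gamma_i\,\sup_t\sum_is_i^2(t),\qquad\sum_i\gamma_i\|s_i\|_\infty^2.$$
None is smaller than (16), and all three can be too large by a factor $N$ at once. Let $\gamma_i=i$, and switch the subsystems on one at a time, with $s_i=i^{-1/2}$ while subsystem $i$ is on. Each bound equals $N$, whereas (16) equals $1$.

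## VI. Application Example

### A. Scheduling Without Pseudo-Commutativity

For a constant set point, the prewrapped robot in [7, Section VI] is $(-D,S^T,0)$-dissipative. Here $D\succ0$ is the joint damping, and the output is the joint rate $\dot q$. The subcontrollers have triples $(Q_i,S,0)$ with $Q_i\prec0$. The analysis in [7] requires $E_i=0$ with $\tau_i=1$.

Suppose only that, for some constants $\tau_i>0$ and $\eta>0$,
$$\sum_i\tau_i^{-1}E_i^T(-Q_i)^{-1}E_i\preceq D-2\eta I\quad\text{a.e.}$$
By the Schur complement and the boundedness of $E$, the matrix in (3) is uniformly positive definite for the triple $(0,S,D-\eta I)$. Hence $(-\varepsilon I,S,D-\eta I)$ is guaranteed for some $\varepsilon>0$.

In negative feedback, the plant and controller supply rates sum to $-\eta|\dot q|^2-\varepsilon|y|^2$. Along every closed-loop solution, $\int_0^T(\eta|\dot q|^2+\varepsilon|y|^2)\,dt$ is therefore bounded by the total initial storage. The damping thus tolerates a quantified failure of pseudo-commutativity.

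### B. Speed of Scheduling

Consider one scalar subsystem of unit gain, with $\Phi_u=\phi(t)$ and $\Phi_y=1/\phi(t)$. Let $\phi>0$ be continuous, bounded, and bounded away from zero. At each frozen time the gain is at most one.

For the triple $(-1,0,\gamma^2)$, (3) reads $\phi^{-2}\le\tau\le\gamma^2\phi^{-2}$. Theorem 1 gives the least guaranteed gain $\sup\phi/\inf\phi$.

If the subsystem has rate $\lambda$, the least multiplier of the form in Theorem 2 with $\tau\ge\phi^{-2}$ is $\tau(s)=\sup_{t\ge s}e^{-\lambda(t-s)}\phi(t)^{-2}$, up to a null set. The least $\gamma$ for which (8) holds with some weight $\beta$ is then
$$\gamma=\sup_{0\le s\le t}e^{-\lambda(t-s)/2}\,\frac{\phi(s)}{\phi(t)}.$$
The frozen-time value $\gamma=1$ is valid exactly when $e^{\lambda t/2}\phi(t)$ is nondecreasing.

## VII. Closing Remarks

For bounded scheduling matrices, one LMI describes the QSR properties that follow from the subsystem supply rates. Constant multipliers are exact for a time-independent storage function, and rate-limited multipliers are exact for the input-output inequality (8). Under the hypotheses of Theorem 3, restricting attention to LTI subsystems gains at most a factor $4/\pi$ in radius. That theorem does not cover singular $Q_i$ or the inequality (8). All of the converses concern classes of subsystems, so a model of a particular subsystem may still give a better bound.

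## Appendix

**Lemma 3.** If some system is $(Q,S,R)$-dissipative, then there is a Lipschitz map $\kappa$ with $\kappa(0)=0$ and $w(u,\kappa(u))\ge0$ for all $u$.

*Proof.* If $v^TQv>0$ for some $v$, take $\kappa(u)=k|u|v$ with $k$ large.

Otherwise $Q\preceq0$. Let $P$ be the orthogonal projector onto $\ker Q$, and put $H=PS$ and $M=R-S^TQ^+S$. Then
$$w(u,y)=(y+Q^+Su)^TQ(y+Q^+Su)+2y^THu+u^TMu.$$
If $Hu=0$, then $w(u,y)\le u^TMu$ for all $y$. Applying this constant input in (1) gives $0\le V(x(0))+Tu^TMu$ for all $T$. Hence $\Pi M\Pi\succeq0$, where $\Pi=I-H^+H$ projects onto $\ker H$. Define
$$\kappa(u)=-Q^+Su-\tfrac12(H^+)^TM(I+\Pi)u.$$
The second term lies in the range of $H$, which is contained in $\ker Q$. Also $Q^+H=0$. Therefore
$$w(u,\kappa(u))=u^TMu-u^T(I+\Pi)M(I-\Pi)u=u^T\Pi M\Pi u\ge0.\qquad∎$$

**Lemma 4.** Let $\omega_1,\dots,\omega_m>0$ be distinct, and let $X_1,\dots,X_m$ be complex matrices of equal size with $\|X_k\|_2\le1$. There are stable real-rational $\Delta$ with $\|\Delta\|_\infty<1$ whose values $\Delta(j\omega_k)$ are arbitrarily close to $X_k$ for all $k$.

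*Proof.* Let $g$ be the least distance between the $2m$ points $\pm\omega_k$. For $\delta>0$, set
$$\Delta_\delta(s)=\sum_{k=1}^m\Big(\frac{\delta X_k}{s+\delta-j\omega_k}+\frac{\delta\overline{X_k}}{s+\delta+j\omega_k}\Big).$$
This function is stable and real-rational. Any real frequency lies at distance less than $g/2$ from at most one of the $2m$ points, so $\|\Delta_\delta\|_\infty\le1+4m\delta/g$. Also $\Delta_\delta(j\omega_k)\to X_k$ as $\delta\to0$. Take $\Delta=\Delta_\delta/(1+5m\delta/g)$ with $\delta$ small. ∎

**Lemma 5** (cf. [13]). Let the entries of the random vectors $f$ and $b$ be complex linear combinations of finitely many independent circular complex Gaussians. Then
$$\mathbb E\,|f||b|\ge\frac\pi4\big(\mathbb E|f|^2\,\mathbb E|b|^2\big)^{1/2}.$$

*Proof.* Assume that both second moments are positive, since otherwise the claim is trivial.

First let $f$ and $b$ be scalar. Write $b=cf+b'$, with $b'$ circular and independent of $f$. The function $\psi(s)=\mathbb E|cs+b'|$ is convex and even on $\mathbb R$, and so is nondecreasing for $s\ge0$. By circular symmetry, $\mathbb E(|b|\mid f)=\psi(|f|)$. Nondecreasing functions of $|f|$ have nonnegative covariance, so $\mathbb E|f||b|\ge\mathbb E|f|\,\mathbb E|b|$. The claim follows from $\mathbb E|f|=\frac{\sqrt\pi}2(\mathbb E|f|^2)^{1/2}$ and the same identity for $b$.

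For vectors, let $\sigma_p^2=\mathbb E|f_p|^2$ and $\sigma^2=\sum_p\sigma_p^2$. Cauchy–Schwarz gives $|f|\ge\sigma^{-1}\sum_p\sigma_p|f_p|$, and likewise for $b$. Multiply these two inequalities and apply the scalar case to each pair of entries. ∎

## References

[1] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[2] D. J. Hill and P. J. Moylan, "The stability of nonlinear dissipative systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[3] C. J. Damaren, "Gain scheduled SPR controllers for nonlinear flexible systems," *J. Dyn. Syst. Meas. Control*, vol. 118, 1996.

[4] J. R. Forbes and C. J. Damaren, "Design of gain-scheduled strictly positive real controllers using numerical optimization for flexible robotic systems," *J. Dyn. Syst. Meas. Control*, vol. 132, 2010.

[5] L. Anderson, R. J. Caverly, and A. Lamperski, "Gain-scheduled QSR-dissipative systems: An input-output approach," in *Proc. Amer. Control Conf.*, 2023.

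[6] S. Moalemi and J. R. Forbes, "Passivity-based gain-scheduled control with scheduling matrices," arXiv:2408.06476, 2024.

[7] S. Moalemi and J. R. Forbes, "Matrix-scheduling of QSR-dissipative systems," *IEEE Trans. Autom. Control*, vol. 70, pp. 5286–5300, 2025. arXiv:2411.12955.

[8] P. J. Moylan and D. J. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[9] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[10] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input-output maps," *Automatica*, vol. 97, 2018.

[11] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," arXiv:1905.10600, 2019.

[12] M. Freedman and G. Zames, "Logarithmic variation criteria for the stability of systems with time-varying gains," *SIAM J. Control*, vol. 6, 1968.

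[13] A. Ben-Tal, A. Nemirovski, and C. Roos, "Extended matrix cube theorems with applications to μ-theory in control," *Math. Oper. Res.*, vol. 28, 2003.

[14] V. Chellaboina and W. M. Haddad, "Exponentially dissipative nonlinear dynamical systems: A nonlinear extension of strict positive realness," *Math. Probl. Eng.*, 2003.

[15] M. Franken, S. Stramigioli, S. Misra, C. Secchi, and A. Macchelli, "Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency," *IEEE Trans. Robot.*, vol. 27, 2011.

[16] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.
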